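\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\title{Counting Votes for Hardness\\ in Random Forest Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction of a random forest can be explained by a set of feature values that forces it, and small sets are preferred. The main complexity theorem of Audemard et al.\ (2021) states that deciding whether such a \emph{sufficient reason} of size at most $k$ exists is $\Sigma_2^p$-complete, whereas the same question for \emph{majoritary reasons} is \textsf{NP}-complete. Earlier arguments for the $\Sigma_2^p$ bound start from a hardness theorem of logic minimization and apply further reductions. We give a one-step reduction from quantified Boolean formulas. The forest consists of the terms of the formula, unchanged, and of copies of trees that test a single variable. Its correctness is checked by counting votes. A local replacement then shows that two decision nodes per tree suffice for hardness, which is optimal unless $\mathsf P=\mathsf{NP}$. A short proof of the \textsf{NP}-completeness statement is included.
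\end{abstract}

\section{Introduction}

A random forest \cite{Breiman} classifies an instance by letting many decision trees vote. A user who wants to understand the outcome may ask for a few feature values that guarantee it, whatever the other features are. An irredundant set of such values is a \emph{sufficient reason} \cite{DH}. Audemard, Bellart, Bounia, Koriche, Lagniez and Marquis \cite{ABBKLM} proposed \emph{majoritary reasons} as a cheaper substitute: these must guarantee the votes of one fixed majority of the trees. Their theoretical case for the substitute is that size minimization is $\Sigma_2^p$-complete for sufficient reasons, and only \textsf{NP}-complete for majoritary reasons.

The difficult part of this theorem is the $\Sigma_2^p$ lower bound. The question has the right shape: is there a short term all of whose extensions are accepted? But in a formula $\exists X\,\forall Y\,\varphi$ each variable belongs to a prescribed quantifier, while an explanation may fix any variable, and only to the value that it has in the instance. A reduction must remove both differences. We show that the majority vote does this by itself.

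\paragraph{Related Work.}
The argument in \cite{ABBKLM} rests on Liberatore's theorem on smallest unsatisfiable subsets \cite{Liberatore}, which is proved from quantified formulas with five families of clauses and three numerical parameters. Selector variables are then added, and the negation of the resulting formula is translated into a forest. Bassan, Amir, Zehavi and Katz \cite{BAZK} report a gap in this argument. Indeed, nothing in it prevents a short reason from using variables other than the selectors. Their own proof starts from Umans' theorem on \textsc{Shortest Implicant Core} \cite{Umans}, derives hardness for DNF classifiers, and translates these into ensembles following Izza and Marques-Silva \cite{IMS}. They also obtain hardness for trees of constant size and for ensembles of linear classifiers.

The simplest related proof that we know, and the closest to ours, is due to Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander \cite[Theorem~10]{JJKRV}. It concerns classifiers given by arbitrary propositional formulas. Each existential variable $x_i$ receives a partner $x_i'$, and the classifier is
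\begin{equation}\label{eq:pairs}
\bigwedge_i (x_i\lor x_i')\ \land\ \Bigl(\varphi\lor\bigvee_i (x_i\land x_i')\Bigr).
\end{equation}
Forests are not considered there, although \eqref{eq:pairs} can be turned into one when $\varphi$ is in DNF, by replicating the clauses and balancing the vote with constant trees. We keep two ideas of that proof: the instance to explain is the all-ones vector, and the size bound is used up before any universal variable can be fixed. A tight size bound is also used in \cite{Liberatore}. The function computed by our forest is a \emph{slice} in the sense of Berkowitz \cite{Berkowitz}, taken with respect to the existential variables only.

For a single tree, \textsf{NP}-completeness of minimization is due to Barcel\'o et al.\ \cite{BMPS}, and Ordyniak et al.\ \cite{OPRS} gave a reduction from \textsc{Hitting Set}. Amadori et al.\ \cite{ABSTZ} recently showed that \emph{recognizing} a sufficient reason is \textsf{DP}-hard for forests with two decision nodes per tree.

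\paragraph{Contributions.}
Our main contribution is a direct proof of the $\Sigma_2^p$-completeness theorem (Proposition~\ref{prop:main}). Its only external ingredient is the completeness of the canonical problem $\exists\forall$-3DNF. In contrast to \cite{ABBKLM,BAZK}, there is no intermediate problem. In contrast to \eqref{eq:pairs}, variables are not paired, both families of gadgets disappear, and no translation into a forest remains to be done.

The same argument determines how small the trees can be (Proposition~\ref{prop:two}); we have not found the two-node bound for minimization in the literature. To cover both halves of the theorem of \cite{ABBKLM}, we also prove the statement on majoritary reasons (Proposition~\ref{prop:maj}). That proof is in essence the reduction of \cite{OPRS} specialized to graphs, and we claim no novelty for it. All proofs are in the appendix.

\section{Preliminaries}

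We use the model of \cite{ABBKLM}. An \emph{instance} $\vec x$ assigns $0$ or $1$ to each variable of a finite set. We write $\vec 1$ and $\vec 0$ for constant vectors, and $|\vec a|$ for the number of ones in $\vec a$. A \emph{term} $t$ is a conjunction of literals, identified with the set of its literals, and its \emph{size} is $|t|$. It \emph{covers} the instances that satisfy it. In particular, the terms covering $\vec 1$ are just the sets of variables. A term is an \emph{implicant} of a Boolean function $f$ if $f$ equals $1$ on every instance that the term covers.

A \emph{decision tree} is a binary tree whose decision nodes test variables, with no repetition along a path, and whose leaves carry $0$ or $1$. A term or clause with $r$ literals is computed by a tree with at most $r$ decision nodes, which tests its variables in turn. We denote this tree by the term or clause itself. Thus ``the tree $x_i$'' returns the value of $x_i$. A \emph{random forest} $F$ is a list of trees $T_1,\dots,T_m$, with repetitions allowed as in \cite{ABBKLM}. An instance $\vec x$ receives $\sum_i T_i(\vec x)$ \emph{votes}. We have $F(\vec x)=1$ if this number exceeds $m/2$, and $F(\vec x)=0$ otherwise.

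Two classical problems will be used, both complete under polynomial-time many-one reductions.
\begin{itemize}
\item $\exists\forall$-3DNF is $\Sigma_2^p$-complete \cite{Stockmeyer,Wrathall}. It asks whether a formula
\[
\Phi=\exists x_1\cdots\exists x_n\,\forall Y\ \varphi,\qquad \varphi=d_1\lor\dots\lor d_p,
\]
is true, where $n,p\geq1$ and each $d_j$ is a conjunction of three literals, not necessarily distinct. An assignment to $x_1,\dots,x_n$ that makes $\forall Y\,\varphi$ true is a \emph{witness}.
\item \textsc{Vertex Cover} is \textsf{NP}-complete \cite{Karp}. It asks, given a graph and an integer $k$, whether some set of at most $k$ vertices meets every edge.
\end{itemize}

\begin{example}\label{ex:run}
The formula $\exists x_1\exists x_2\,\forall y\ (x_1\land y)\lor(\overline x_2\land\overline y)$ is true. Its only witness is $(x_1,x_2)=(1,0)$.
\end{example}

\section{Random Forest Explanations}

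An \emph{abductive explanation} for $\vec x$ given $F$ is a term $t$ covering $\vec x$ such that $F(\vec z)=F(\vec x)$ for every instance $\vec z$ covered by $t$. Both kinds of reasons are special abductive explanations.

\subsection{Sufficient Reasons}

\begin{definition}
A \emph{sufficient reason} for $\vec x$ given $F$ is an inclusion-minimal abductive explanation. A \emph{minimal sufficient reason} is one of least size.
\end{definition}

An abductive explanation of least size is automatically inclusion-minimal. So a minimal sufficient reason of size at most $k$ exists exactly when an abductive explanation of size at most $k$ exists.

\begin{proposition}\label{prop:main}
Given a random forest $F$, an instance $\vec x$ and $k\in\mathbb N$, it is $\Sigma_2^p$-complete to decide whether $\vec x$ has a minimal sufficient reason of size at most $k$ given $F$.
\end{proposition}

The reduction sets $k=n+1$, adds $k$ dummy variables $x_{n+1},\dots,x_{2n+1}$, and takes the forest
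\[
F_\Phi:\qquad d_1,\dots,d_p,\quad\text{and $p$ copies of each of }x_1,\dots,x_{2n+1}.
\]
When exactly $k$ of the $x_i$ are true, their copies make up exactly half of the forest, and $\varphi$ decides the vote. With fewer the vote is lost, and with more it is won. An explanation of size $k$ for $\vec 1$ must therefore spend all its literals on the $x_i$, which leaves $Y$ universally quantified. The $x_i$ that it omits can be read as false, since making any of them true wins the vote.

\begin{example}\label{ex:forest}
For Example~\ref{ex:run} we have $k=3$. The twelve trees of $F_\Phi$ are $x_1\land y$, $\overline x_2\land\overline y$, and two copies of each of $x_1,\dots,x_5$. Seven votes are needed. The minimal sufficient reasons for $\vec 1$ consist of $x_1$ and two of the dummies $x_3,x_4,x_5$, and each of them encodes the witness $(1,0)$.
\end{example}

The trees of $F_\Phi$ have at most three decision nodes. The exact boundary is as follows.

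\begin{proposition}\label{prop:two}
The problem of Proposition~\ref{prop:main} remains $\Sigma_2^p$-complete when every tree has at most two decision nodes. It is in $\mathsf P$ when every tree has at most one.
\end{proposition}

\subsection{Majoritary Reasons}

\begin{definition}
A term $t$ covering $\vec x$ \emph{secures a majority} in $F$ if more than half of the trees of $F$ are constantly equal to $F(\vec x)$ on the instances covered by $t$. A \emph{majoritary reason} for $\vec x$ given $F$ is an inclusion-minimal term with this property. A \emph{minimal majoritary reason} is one of least size.
\end{definition}

\begin{example}
In Example~\ref{ex:forest}, the sufficient reason $x_1\land x_3\land x_4$ does not secure a majority, because the tree that supplies the seventh vote depends on the instance. The term $x_1\land x_3\land x_4\land y$ is a minimal majoritary reason for $\vec 1$.
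\end{example}

As before, a minimal majoritary reason of size at most $k$ exists exactly when some term of size at most $k$ covering $\vec x$ secures a majority. This condition can be tested one tree at a time, which accounts for the lower complexity.

\begin{proposition}\label{prop:maj}
Given a random forest $F$, an instance $\vec x$ and $k\in\mathbb N$, it is $\mathsf{NP}$-complete to decide whether $\vec x$ has a minimal majoritary reason of size at most $k$ given $F$. Hardness holds for forests with a single tree.
\end{proposition}

\section{Conclusion}

The $\Sigma_2^p$-hardness of minimizing sufficient reasons needs no result from logic minimization. A forest can count, and one count is enough both to separate existential from universal variables and to make omitted variables behave as false. The argument relies on the vote, so it does not replace the results of \cite{Umans,BAZK} on DNF formulas. For forests it gives the full theorem, already with two decision nodes per tree.

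\section*{Proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:main}}

\begin{proof}~
\begin{itemize}
\item Membership in $\Sigma_2^p$: the question is whether there exists a term $t$ of size at most $k$ covering $\vec x$ such that, for all $\vec z$ covered by $t$, we have $F(\vec z)=F(\vec x)$. The last equality is tested in polynomial time.

\item $\Sigma_2^p$-hardness: let $\Phi=\exists x_1\cdots\exists x_n\,\forall Y\,\varphi$ with $\varphi=d_1\lor\dots\lor d_p$. Put $k=n+1$ and $X=\{x_1,\dots,x_{2n+1}\}$, where the last $k$ variables are new. Let $F=F_\Phi$ consist of the trees $d_1,\dots,d_p$ and $p$ copies of the tree $x_i$ for each $x_i\in X$. It has $2pk$ trees and is built in polynomial time.

Write instances as $(\vec a,\vec b)$, where $\vec a$ assigns $X$ and $\vec b$ assigns $Y$. The forest accepts $(\vec a,\vec b)$ exactly when $p|\vec a|+\sum_j d_j(\vec a,\vec b)>pk$. The sum over $j$ lies between $0$ and $p$, so
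\begin{equation}\label{eq:slice}
F(\vec a,\vec b)=
\begin{cases}
0 & \text{if } |\vec a|<k,\\
\varphi(\vec a,\vec b) & \text{if } |\vec a|=k,\\
1 & \text{if } |\vec a|>k.
\end{cases}
\end{equation}
In particular $F(\vec 1)=1$, so the abductive explanations for $\vec 1$ are the sets of variables that are implicants of $F$. We show that one of size at most $k$ exists if and only if $\Phi$ is true.

Suppose that $\Phi$ is true. Use the $k$ new variables to extend a witness to a vector $\vec a$ with $|\vec a|=k$, and let $t=\{x_i: a_i=1\}$. If $t$ covers $(\vec a',\vec b)$, then either $\vec a'=\vec a$ or $|\vec a'|>k$. In both cases $F(\vec a',\vec b)=1$ by \eqref{eq:slice}. So $t$ is an implicant of size $k$.

Conversely, let $t\subseteq X\cup Y$ be an implicant of size at most $k$, and let $\vec a$ be the indicator vector of $t\cap X$. Since $t$ covers $(\vec a,\vec 1)$, \eqref{eq:slice} gives $|\vec a|\geq k$. Hence $|\vec a|=k$ and $t\subseteq X$. So for every $\vec b$ the term $t$ covers $(\vec a,\vec b)$, and $\varphi(\vec a,\vec b)=F(\vec a,\vec b)=1$. Thus $\Phi$ is true.\qedhere
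\end{itemize}
\end{proof}

The result does not depend on the rule for ties: adding one $0$-leaf to $F_\Phi$ makes the number of trees odd without changing the function. Flipping every leaf of that odd forest negates it, so hardness also holds for negatively classified instances.

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:two}}

\begin{proof}~
\begin{itemize}
\item Two decision nodes: only hardness needs a proof. We keep the notation above and apply a standard kind of degree reduction (cf.\ \cite{GJS,FD}). For each $d_j=l_1\land l_2\land l_3$, take a new variable $w_j$ and replace the tree $d_j$ by the five trees
\[
l_1\land l_2,\qquad w_j\land\overline l_1,\qquad w_j\land\overline l_2,\qquad \overline w_j\lor l_3,\qquad 1.
\]
Together they give $2+e_j$ votes, where
\[
e_j=\begin{cases} l_1l_2 & \text{if } w_j=0,\\ l_3+(1-l_1)(1-l_2) & \text{if } w_j=1.\end{cases}
\]
The new forest $F'$ has $2pk+4p$ trees, so it accepts $(\vec a,\vec b,\vec w)$ exactly when $p|\vec a|+\sum_j e_j>pk$.

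We have $\min_{w_j}e_j=d_j$. Indeed, if $l_1l_2=0$ the minimum is $0$, and otherwise it is $\min(1,l_3)=l_3$. The $w_j$ can be chosen independently, so $F(\vec a,\vec b)=1$ if and only if $F'(\vec a,\vec b,\vec w)=1$ for all $\vec w$. Hence $F$ and $F'$ have the same implicants over $X\cup Y$.

Take the instance $\vec x'=(\vec 1,\vec 1,\vec 0)$, which $F'$ accepts. Let $t$ be an implicant of $F'$ of size at most $k$ covering $\vec x'$, and let $\vec a$ be the indicator vector of $t\cap X$. Then $t$ covers $(\vec a,\vec 1,\vec 0)$, where every $e_j$ is at most $1$. So $p|\vec a|+p>pk$, which gives $|\vec a|\geq k$ and $t\subseteq X$. Therefore $(F',\vec x')$ and $(F,\vec 1)$ have the same abductive explanations of size at most $k$, and one exists if and only if $\Phi$ is true.

\item One decision node: the forest is a linear classifier, and the known greedy method \cite{BMPS} applies. Let $V(\vec z)$ be the number of trees that return $F(\vec x)$ on $\vec z$. This is an affine function of $\vec z$. Put $\delta_i=\max\{0,V(\vec x)-V(\vec x^{(i)})\}$, where $\vec x^{(i)}$ is $\vec x$ with bit $i$ flipped. For a term $t$ covering $\vec x$, the least value of $V$ on the instances covered by $t$ is $V(\vec x)-\sum_i\delta_i$, with the sum taken over the variables absent from $t$. The term is an abductive explanation exactly when this value exceeds $m/2$ (if $F(\vec x)=1$) or is at least $m/2$ (if $F(\vec x)=0$). It thus suffices to test the term that keeps the $k$ variables with the largest $\delta_i$, or all variables if there are fewer than $k$.\qedhere
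\end{itemize}
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:maj}}

\begin{proof}~
\begin{itemize}
\item Membership in \textsf{NP}: guess a term $t$ of size at most $k$ covering $\vec x$. A tree is constantly equal to $F(\vec x)$ on the instances covered by $t$ exactly when every path to a leaf with the other label contradicts a literal of $t$. Check that this holds for more than half of the trees.

\item \textsf{NP}-hardness: let $(G,k)$ be an instance of \textsc{Vertex Cover}, with vertices $x_1,\dots,x_n$. Let $T$ be the tree that reads $x_1,x_2,\dots,x_n$ in order and stops as soon as it has seen two zeros. It returns $0$ if it finds two zeros and they are adjacent in $G$, and it returns $1$ in every other case. A decision node is determined by the current position and by the position of the earlier zero, if any. So $T$ has $O(n^2)$ nodes, and $T(\vec 1)=1$.

Let $t$ be a set of variables. If $t$ is a vertex cover, then no instance covered by $t$ has two zeros adjacent in $G$, so $t$ is an implicant of $T$. If $t$ misses an edge, then it covers the instance whose only zeros are the ends of that edge, and $T$ rejects this instance. Hence the terms covering $\vec 1$ that secure a majority in the one-tree forest $T$ are exactly the vertex covers of $G$, and $(G,k)\mapsto(T,\vec 1,k)$ is the required reduction.\qedhere
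\end{itemize}
\end{proof}

\end{document}
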